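# Optimal Control of the One-Warehouse Multistore System Is PSPACE-Hard, Even with I.I.D. Demand and Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse is stocked once and supplies several stores over a finite season. The optimal policy for this one-warehouse multistore (OWMS) system has long been considered intractable, although the problem is convex and the stores share only one resource. We prove that computing the optimal cost, or a cost-optimal first shipment, to a precision given in binary is PSPACE-complete. This holds with constant linear costs, known demands that are i.i.d. over time and independent across stores, and the horizon and all quantities written in unary. Costs and probabilities are written in binary. Under the exponential time hypothesis, computing the cost for just three periods requires an exponent linear in the number of stores. With lost sales and time-varying demand laws, exact solution is PSPACE-hard even when all data are unary. If goods are also indivisible, there is no fully polynomial-time approximation scheme unless P = PSPACE, even with Bernoulli demands and identical store costs.

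**Keywords:** inventory control • one-warehouse multistore system • stock allocation • computational complexity • multistage stochastic programming

## 1. Introduction

A retailer of seasonal goods often buys once and then decides, period by period, how much to send to each store. A unit on a shelf can serve only that store. A unit in the warehouse can serve no one today but any store tomorrow. The OWMS model captures this trade-off.

Since Clark and Scarf (1960), research on such systems has largely assumed that the optimal policy is out of reach. Bekci, Gümüş, and Miao (2023), for example, define the regret of a learning algorithm against the optimal policy for known demand. They then replace that benchmark by a Lagrangian bound, citing the curse of dimensionality.

A large state space does not by itself make a problem hard, as index policies for bandits show. The model of Bekci et al. also lacks the usual sources of hardness. It has no fixed costs, lead times, correlations, or changing parameters, and it is convex. One might therefore hope for an efficiently computable optimal policy. We show that none exists unless P = PSPACE.

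We write $x^+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. Our contributions are as follows.

1. **Complexity of the stationary model.** Computing the optimal cost or first shipment to a precision given in binary is PSPACE-complete (Theorem 1). Quantities are unary, whereas costs and probabilities are binary. The result covers lost sales and backorders, with divisible or indivisible goods. Hardness persists under the two technical assumptions of Bekci et al., with instance-dependent density bounds (Corollary 1).

2. **Necessity of the curse of dimensionality.** Assume the exponential time hypothesis. For some $c>0$ and all large $N$, the same cost computation with $N$ stores and three periods cannot be done in time $O(\text{size}^{cN})$ (Theorem 2). For indivisible goods, the exponent of dynamic programming is thus optimal up to a constant factor.

3. **Small numbers and approximation.** With lost sales and time-varying demand laws, exact solution is PSPACE-hard even when all data are unary (Theorem 3). The same follows for multistage stochastic linear programs with independent right-hand sides (Corollary 2). For indivisible goods, even an inverse-polynomial relative error is PSPACE-hard (Theorem 4).

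The main idea is that marginal values of warehouse stock can evaluate a logical formula. Random demand averages these values, and optimal allocation sorts them. Averaging followed by sorting implements a quantifier, while store inventories remember the values of the variables.

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the reduction and its proof. Section 5 contains the extensions, and Section 6 concludes.

## 2. Literature Review

Two streams of work are relevant. We know of no earlier PSPACE-hardness result for the OWMS system in either.

### 2.1. One-Warehouse Multistore System

Clark and Scarf (1960) solve serial systems and identify allocation among stores as the obstacle to extending their solution. Jackson (1988) studies the allocation of a fixed warehouse stock. Marklund and Rosling (2012) and Miao et al. (2022) give asymptotically optimal Lagrangian policies for backorders and lost sales, respectively. Chao et al. (2021) improve such guarantees through readjustment. Hu (2026) gives a constant-factor guarantee for a related system with warehouse replenishment.

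For unknown and censored demand, Bekci et al. (2023) obtain regret $\tilde O(N\sqrt T)$, and Miao et al. (2023) treat several warehouses. These are all performance guarantees for heuristics. Our subject is the optimum with which they are compared.

### 2.2. Complexity of Inventory and Stochastic Control

Deterministic multiechelon problems are NP-hard when there are fixed costs (Arkin et al. 1989). Halman et al. (2009) prove #P-hardness for single-location stochastic inventory control. Their problem becomes polynomially solvable when quantities are unary, so that result does not address dimensionality.

PSPACE-hardness is known for games against nature (Papadimitriou 1985), restless bandits (Papadimitriou and Tsitsiklis 1999), and online stochastic matching (Papadimitriou et al. 2021). Those reductions use discrete actions. Two-stage stochastic linear programming is #P-hard (Dyer and Stougie 2006, Hanasusanto et al. 2016). Dyer and Stougie also prove PSPACE-hardness for multistage programs whose distributions depend on earlier decisions, and they leave the decision-independent case open. Corollary 2 covers that case.

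We borrow several ideas. Lemma 1 is a version of the sequential assignment recursion of Derman et al. (1972). Our treatment of unintended demand outcomes is related to the slice functions of Berkowitz (1982). Theorem 2 follows the link between satisfiability and $k$-SUM (Pătraşcu and Williams 2010). Theorem 4, like the reduction of Papadimitriou et al. (2021), starts from stochastic satisfiability and tests clauses through rare events.

## 3. Model Description and Formulations

### 3.1. Model Primitives

A warehouse holds $W$ units and serves $N$ initially empty stores for $T$ periods. There is no replenishment, return, or transshipment. Store $i$ has unit shortage cost $b_i>0$, holding cost $h_i>0$, and shipment cost $c_i\ge0$. Stock left in the warehouse has a linear disposal cost. In all our hard instances, shipment and disposal costs are zero.

The demands $D_{i,t}$ are mutually independent, with known laws. Except in Section 5.1, these laws have finite support in the nonnegative integers. An instance is *stationary* if the laws do not depend on $t$, and *seasonal* if they may. Costs never depend on $t$.

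### 3.2. The Decision Process and the Optimization Problem

In period $t$, the planner ships $q_{i,t}\ge0$ to store $i$, raising its inventory from $I_{i,t}$ to $y_{i,t}=I_{i,t}+q_{i,t}$. Demand then occurs, and the shortage is $L_{i,t}=(D_{i,t}-y_{i,t})^+$. With lost sales, $I_{i,t+1}=(y_{i,t}-D_{i,t})^+$. With backorders, $I_{i,t+1}=y_{i,t}-D_{i,t}$.

Apart from disposal, a policy $\pi$ costs

$$V^\pi=\mathbb E\sum_{i,t}\big[c_iq_{i,t}+b_iL_{i,t}+h_i(y_{i,t}-D_{i,t})^+\big].$$

Let $V^*$ be the minimum cost subject to $\sum_{i,t}q_{i,t}\le W$ almost surely. Goods are *indivisible* if shipments must be integers. In every version,

$$\sum_{s\le t}q_{i,s}\ \ge\ \sum_{s\le t}(D_{i,s}-L_{i,s}).\tag{1}$$

We allow policies to observe past demands. Dynamic programming gives an optimal policy that uses only current inventories, so censoring does not change $V^*$.

### 3.3. Computational Tasks

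The numbers $N,T,W$ and all demand values are written in unary. Costs, probabilities, and a tolerance $\varepsilon>0$ are rationals written in binary. We study two tasks.

- **VALUE:** output a number within $\varepsilon$ of $V^*$.
- **SHIP:** output a feasible first-period shipment whose cost, with optimal continuation, is at most $V^*+\varepsilon$.

A task is PSPACE-hard if every problem in PSPACE can be solved in polynomial time with an oracle for it. It is PSPACE-complete if it can also be solved in polynomial space.

We reduce from the PSPACE-complete problem of deciding a quantified formula

$$\Psi=Q_1\xi_1\cdots Q_n\xi_n\,(C_1\wedge\dots\wedge C_m),$$

where each $Q_j$ is $\exists$ or $\forall$ and each $C_s$ is a clause (Stockmeyer and Meyer 1973). We assume $m\ge2$.

### 3.4. An Auxiliary Selling Problem

A seller has $w$ units and observes a random history that her decisions do not affect. Write $\mathbb E_t$ for expectation given the history before period $t$.

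An *offer* $o=(t_o,r_o,\theta_o)$ lets her sell $z_o\in[0,r_o]$ units at price $\theta_o\ge0$ at the start of period $t_o$. Sizes $r_o$ are integers. At date $T$, she can also sell one unit at each price in a finite, history-dependent *terminal list* of nonnegative prices.

Let $u_T(1)\ge u_T(2)\ge\cdots$ be the terminal list, padded with zeros. Working backward, define:

- $v_t$, the nonincreasing sequence obtained by inserting into $u_t$ exactly $r_o$ copies of $\theta_o$ for each offer of date $t$;
- $u_{t-1}(j)=\mathbb E_{t-1}[v_t(j)]$ for every $j\ge1$.

**Lemma 1.** *With stock $w$, the optimal expected remaining revenue is $\int_0^w v_t(\lceil s\rceil)\,ds$ just before the offers of date $t$, and $\int_0^w u_t(\lceil s\rceil)\,ds$ just after them. For integer $w$, some optimal policy is integral.*

*Proof.* Use backward induction. Stock is best divided between current offers and the future by taking the largest available marginal values, which gives $v_t$. Expectation preserves the order of the entries and gives $u_{t-1}$. ∎

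A *reserve problem* is a selling problem with $T\ge3$, integer $w\ge1$, prices $\theta_o\in(0,1]$, and a terminal list generated by $M\ge1$ *memory stores*. Each memory store starts with an integer number $Y$ of units. Its demands are positive integers at most $Y/(T-1)$, i.i.d. over time and independent across stores.

At date $T$, the seller may send $z_\ell\ge0$ units to memory store $\ell$. She minimizes

$$K(z)=\mathbb E\Big[\sum_o\theta_o(r_o-z_o)+\sum_\ell\Big(\sum_{t\le T}D_{\ell,t}-Y-z_\ell\Big)^+\Big]\tag{2}$$

subject to $\sum_o z_o+\sum_\ell z_\ell\le w$. Call the minimum $K^*$. This is equivalent to the selling problem whose terminal list consists of the positive numbers

$$\mathbb P(D_\ell\ge j),\qquad j>Y-\sum_{t<T}D_{\ell,t},\quad \ell\in[M].\tag{3}$$

## 4. Proposed Reduction for Stationary Demand

Section 4.1 gives the construction and states its guarantee. Section 4.2 proves it.

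### 4.1. The Reduction and Its Guarantee

#### 4.1.1. Overview

We first encode $\Psi$ in a reserve problem. Demand in period $j\le n$ assigns a value to $\xi_j$, and demand in period $n+1$ selects a clause to test. Pairs of offers turn average marginal values into truth values.

We then convert the reserve problem into a stationary OWMS instance. Each offer becomes a store. One additional store acts as a clock, making each offer store marginal at just one date.

#### 4.1.2. Gates and Memory Stores

Fix integers $1\le k\le r$ such that the terminal list never has more than $r$ entries. A *gate* at date $t$ consists of two offers of size $r$, with prices $\underline\theta_t<\overline\theta_t$. We call $[\underline\theta_t,\overline\theta_t]$ its *window*. We track one marginal value $\lambda_t$ and its *signal* $\sigma_t$:

$$k_t=k+(T-t)r,\qquad \lambda_t=u_t(k_t),\qquad \sigma_t=\min\Big\{1,\frac{(\lambda_t-\underline\theta_t)^+}{\overline\theta_t-\underline\theta_t}\Big\}.$$

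To specify the memory stores, fix an integer $\bar X\ge1$ and $\delta\in(0,1)$. Set

$$d=T\bar X,\qquad Y=Td,\qquad r=2Md.$$

Store $\ell$ is given a random *increment* $X_\ell\in\{0,\dots,\bar X\}$ and *scores* $0\le a_\ell(1)\le\dots\le a_\ell(d)=1$.

With probability $1-\delta$, its demand is *regular* and equals $d+X_\ell$. Otherwise, its demand is a variable $\tilde D_\ell\in[d]$ satisfying $\mathbb P(\tilde D_\ell\ge d+1-s)=a_\ell(s)$. All demands are at most $d+\bar X\le Y/(T-1)$, and the list (3) has at most $r$ entries.

Let $x_\ell=\sum_{t<T}(D_{\ell,t}-d)$, so that store $\ell$ enters period $T$ with $d-x_\ell$ units. It contributes the prices $1-\delta+\delta a_\ell(s)$ for $1\le s\le x_\ell$. Its other prices are at most $1-\delta$. We take $[1-\delta,1]$ as the window at date $T$, and obtain

$$\sigma_T=\text{the }k\text{th largest element of the multiset }\{a_\ell(s):\ell\in[M],\ 1\le s\le x_\ell\}.\tag{4}$$

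Here $\sigma_T=0$ if the multiset has fewer than $k$ elements.

#### 4.1.3. Encoding the Formula

Set $T=n+2$, $M=2n+1$, and

$$\Delta_j=2mn(n+j),\qquad \bar X=\Delta_n,\qquad k=\sum_{j=1}^n\Delta_j-n+1,$$

$$p=4^{-n},\qquad g=\frac{p}{6m(m+1)},\qquad \delta=\frac gM.$$

For each literal $\ell\in\{\xi_j,\bar\xi_j\}$, create a memory store whose increment is $0$ or $\Delta_j$ with equal probability. Its scores are

$$a_\ell(s)=\frac{2s-1+\mathbf 1\{\ell\in C_s\}}{2m+2}\quad(s\le m),\qquad a_\ell(s)=1\quad(s>m).$$

The last memory store is the *test store*. Its increment is uniform on $\{0,n,\dots,(m-1)n\}$, and all its scores equal $1$.

Let $A_{n+1}=1-p/2$. For $t\le n$, let

$$A_t=1-(2t-1)p-\frac pm\,\mathbf 1\{Q_t=\exists\}.$$

For $t=n+1,\dots,1$, define

$$\begin{aligned}\underline\theta_t&=\underline\theta_{t+1}+(A_t-2g)(\overline\theta_{t+1}-\underline\theta_{t+1}),\\ \overline\theta_t&=\underline\theta_{t+1}+(A_t-g)(\overline\theta_{t+1}-\underline\theta_{t+1}).\end{aligned}\tag{5}$$

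Because $A_t\in[1/2,1]$, each window lies inside the next. Place gates at dates $2,\dots,T$. At date 1, place a single *decision offer* of size one and price $\theta=(\underline\theta_1+\overline\theta_1)/2$. The seller starts with $w=k_1$.

#### 4.1.4. The Stationary Instance

Given any reserve problem and $\varepsilon\in(0,1]$, put

$$\Lambda=T\Big(MY+\sum_or_o\Big),\qquad W=w+MY+\sum_o(t_o-1)r_o+T(\Lambda+1),$$

$$\beta=\min\Big\{\frac{\varepsilon}{4TW^2},\ \min_o\theta_o\Big\}.$$

The OWMS instance has the stores in Table 1. Every holding cost equals $\beta$.

**Table 1.** Stores of the Stationary Instance

| Store | Demand in every period | Shortage cost |
|---|---|---|
| Offer $o$ | $r_o$ | $\theta_o\beta^{1-t_o}$ |
| Memory $\ell$ | $Y$ (a *spike*) with probability $\beta^{T-1}$; otherwise as in the reserve problem | $\beta^{1-T}$ |
| Clock $0$ | $\Lambda+1$ with probability $\beta$; otherwise $1$ | $\beta^{-T}$ |

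One low clock demand frees enough stock to end all shortages. Stock is therefore still scarce in period $t$ only with probability $\beta^{t-1}$. After weighting by this probability, offer store $o$ has high priority before $t_o$, is worth $\theta_o$ at $t_o$, and is negligible afterward. The possibility of a spike makes it worthwhile to fill the memory stores in period 1.

**Theorem 1.** *For stationary instances encoded as in Section 3.3, VALUE and SHIP are PSPACE-complete. This holds with lost sales or backorders, and with divisible or indivisible goods. Hardness holds with zero shipment and disposal costs.*

The instance has $4n+5$ stores and $n+2$ periods. Its quantities are polynomial in $m$ and $n$. Its costs and probabilities have polynomially many bits but range over exponential scales. The theorem thus concerns exact or high-precision optimization and is consistent with the guarantees in Section 2.1. Sections 5.3 and 5.4 address small numbers and coarser precision for seasonal demand.

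### 4.2. Proof of Theorem 1

#### 4.2.1. Action of the Gates

**Lemma 2.** *Suppose the offers at dates $t_0,\dots,T$, where $t_0\ge2$, consist of one gate per date, and each window lies inside the next. Then*

$$\lambda_{t-1}=\underline\theta_t+(\overline\theta_t-\underline\theta_t)\,\mathbb E_{t-1}[\sigma_t],\qquad t_0\le t\le T.$$

*Proof.* Set $u_t(j)=+\infty$ for $j\le0$. We show by backward induction that, on every history,

$$u_t(k_t-r)\ge\overline\theta_t,\qquad u_t(k_t+r)\le\underline\theta_t.\tag{6}$$

This holds at $T$ by the choice of $r$.

Assume (6) at $t$. Among indices $j\ge1$, let $j_1$ count those with $u_t(j)\ge\overline\theta_t$, and let $j_2$ count those with $u_t(j)>\underline\theta_t$. Then $k_t-r\le j_1\le j_2<k_t+r$.

The sequence $v_t$ lists, in order, the first $j_1$ entries of $u_t$, then $r$ copies of $\overline\theta_t$, the next $j_2-j_1$ entries, $r$ copies of $\underline\theta_t$, and the remaining entries. Hence

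$$v_t(k_t+r)=\begin{cases}\overline\theta_t,&k_t\le j_1,\\ u_t(k_t),&j_1<k_t\le j_2,\\ \underline\theta_t,&k_t>j_2.\end{cases}$$

In each case this equals $\underline\theta_t+(\overline\theta_t-\underline\theta_t)\sigma_t$. Since $k_{t-1}=k_t+r$, taking expectations gives the stated formula.

The same listing shows that $v_t(k_t)\ge\overline\theta_t$ and $v_t(k_t+2r)\le\underline\theta_t$. If $t>t_0$, taking expectations and using the nesting of the windows gives (6) at $t-1$. ∎

#### 4.2.2. Evaluation of the Formula

**Lemma 3.** *If $\Psi$ is true, then $\lambda_1\ge\overline\theta_1$. Otherwise, $\lambda_1\le\underline\theta_1$.*

*Proof.* Call a period regular if all its memory demands are regular. In such a period, let $Z_t$ be the sum of the increments.

The literal increments sum to a multiple of $2mn$, and the test increment is less than $2mn$. Any two positive literal increments sum to more than $\Delta_n$. Consequently, $Z_t=\Delta_t$ occurs in exactly two ways: one literal of $\xi_t$ has a positive increment, and every other increment is zero. We interpret that literal as true. Conditional on regularity, each of the two outcomes has probability $p/m$, and

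$$G_t:=\mathbb P(Z_t>\Delta_t)=1-(2t-1)p-2p/m.$$

For $t\le n+1$, call a history of $t-1$ regular periods:

- *exact* if $Z_s=\Delta_s$ for every $s<t$;
- *high* if $Z_s\ge\Delta_s$ for every $s<t$, with at least one strict inequality;
- *low* if $Z_s\le\Delta_s$ for every $s<t$, with at least one strict inequality.

An exact history assigns $\xi_1,\dots,\xi_{t-1}$. It is *good* if the remaining quantified formula is true, and *bad* otherwise. All high histories are good, and all low histories are bad. On other histories, we use only that signals lie in $[0,1]$.

We prove by backward induction that $\sigma_t=1$ on good histories and $\sigma_t=0$ on bad ones. Let $\mu_t$ be the mean of $\sigma_{t+1}$ given the history and given that period $t$ is regular. Then $|\mathbb E_t\sigma_{t+1}-\mu_t|\le M\delta=g$. By Lemma 2 and (5), it suffices to show that

$$\mu_t\ge A_t\ \text{ on good histories},\qquad \mu_t\le A_t-3g\ \text{ on bad histories}.\tag{7}$$

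*The case $t=n+1$.* By (4), $\sigma_T$ is the $j$th smallest score in the multiset, where

$$j=n+\sum_{s\le n}(Z_s-\Delta_s)+Z_{n+1},$$

and $\sigma_T=0$ if $j\le0$. At most $2mn$ scores are below one, so $\sigma_T=1$ if $j>2mn$.

Suppose the history is exact. With probability $1-p$, some literal increment in period $n+1$ is positive, and $\sigma_T=1$. Otherwise, $j=ns$ with $s$ uniform on $[m]$. The scores below one then form $m$ consecutive blocks of size $n$. The largest score in block $s$ is $(2s-1+\chi_s)/(2m+2)$, where $\chi_s$ indicates that the assignment satisfies $C_s$. Therefore

$$\mu_{n+1}=1-p+\frac pm\sum_{s=1}^m\frac{2s-1+\chi_s}{2m+2}=A_{n+1}-3g\sum_{s=1}^m(1-\chi_s),$$

which gives (7).

Suppose the history is high. In each period $s\le n$, the literal increments sum to at least $\Delta_s$. If one such sum is larger, then $j>2mn$ and $\mu_{n+1}=1$. Otherwise, the literal increments encode an assignment, and the earlier test increments total at least $n$. Each test in the preceding calculation then moves up by at least one block. Its score is at least $2s/(2m+2)$, so $\mu_{n+1}\ge A_{n+1}$.

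Suppose the history is low. Some $s$ has $Z_s-\Delta_s\le-2mn+(m-1)n$. If no literal increment is positive in period $n+1$, then $j\le-n$. Thus $\mu_{n+1}\le1-p\le A_{n+1}-3g$.

*The case $t\le n$.* A high history stays high whenever $Z_t\ge\Delta_t$, so $\mu_t\ge G_t+2p/m$. A low history stays low whenever $Z_t\le\Delta_t$, so $\mu_t\le G_t$. For an exact history,

$$\mu_t=G_t+\frac pm\cdot\#\{\text{values of }\xi_t\text{ that make the remaining formula true}\}.$$

The threshold $A_t$ equals $G_t+p/m$ for $\exists$ and $G_t+2p/m$ for $\forall$. Since $3g\le p/m$, (7) follows.

The empty history is exact, so the case $t=1$ proves the lemma. ∎

#### 4.2.3. Accuracy of the Stationary Instance

**Lemma 4.** *For any reserve problem, the instance of Section 4.1.4 has the following properties in every version of the model.*

(i) *$V^*\le K^*+\varepsilon$.*

(ii) *Every policy $\pi$ yields a feasible reserve policy $z$ with $K(z)\le V^\pi+\varepsilon$. If the only offer of date 1 is an offer $o$ of size one, then $z_o=\min(q_{o,1},1)$.*

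*In particular, $|V^*-K^*|\le\varepsilon$.*

*Proof.* The cost inside (2) is always at most $\Lambda$. The probability of any spike is at most $MT\beta^{T-1}\le\beta\Lambda$. Let $H_t$ be the event that all clock demands before period $t$ equal $\Lambda+1$. It has probability $\beta^{t-1}$ and is independent of the other demands.

(i) Always raise the clock inventory to $\Lambda+1$. While $H_t$ holds:

- send $Y$ to each memory store in period 1;
- send $r_o$ to offer store $o$ in each period before $t_o$;
- make the shipments $z_o,z_\ell$ of an integral optimal reserve policy, abandoning those that remain once a spike is seen.

After the first low clock demand, raise every store to its maximum demand in every period. These later shipments to nonclock stores total at most $\Lambda$, including any clearing of backorders. The low demand saves $\Lambda$ units at the clock, so the policy is feasible.

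Shortages in period $t$ occur only on $H_t$. When no spike occurs, shortages of offer stores at their own dates and of memory stores at date $T$ contribute at most $K^*$. The remaining expected costs are bounded as follows.

- Offer stores after their dates contribute at most $\beta T\Lambda$.
- Offer stores at their dates, when a spike occurs, contribute at most $\beta\Lambda^2$.
- Memory stores are never short in period 1, and are short before $T$ only if a spike occurs. On the spike event, period $t\ge2$ contributes at most $\beta^{t-1}\cdot\beta^{1-T}\cdot MT\beta^{T-1}\cdot\Lambda\le\beta\Lambda^2$.
- Holding costs are at most $\beta TW$.

These sum to at most $4\beta TW^2\le\varepsilon$.

(ii) Simulate $\pi$ on the demands of the reserve problem, with every clock demand equal to $\Lambda+1$. Let $q$ and $L$ denote the simulated shipments and shortages, and set

$$\Gamma=\sum_o\sum_{t<t_o}L_{o,t}+\sum_tL_{0,t}+\sum_\ell(Y-q_{\ell,1})^+.$$

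We claim that

$$V^\pi\ge(1-\beta\Lambda)\,\mathbb E\Big[\sum_o\theta_oL_{o,t_o}+\sum_{\ell,t}L_{\ell,t}+\Gamma\Big].\tag{8}$$

First restrict attention to the event of no spikes. Count period-$t$ shortages only on $H_t$, or on $H_{t+1}$ for the clock. An offer shortage then has weight $\theta_o\beta^{t-t_o}$, which is at least one for $t<t_o$. Memory and clock shortages have weight $\beta^{t-T}\ge1$. Separately, a first-period spike at store $\ell$ contributes expected cost $(Y-q_{\ell,1})^+$. This proves (8).

Define

$$z_o=(r_o-L_{o,t_o})^+,\qquad z_\ell=\Big(\sum_tq_{\ell,t}-Y\Big)^+.$$

These decisions are available at the required dates, because offer demands are deterministic. By (1), their cost in (2) is at most $\sum_o\theta_oL_{o,t_o}+\sum_{\ell,t}L_{\ell,t}$.

Total shipments to offer store $o$, memory store $\ell$, and the clock are at least, respectively,

$$(t_o-1)r_o+z_o-\sum_{t<t_o}L_{o,t},\qquad Y+z_\ell-(Y-q_{\ell,1})^+,\qquad T(\Lambda+1)-\sum_tL_{0,t}.$$

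For the first bound, apply (1) at $t_o$ if $z_o>0$, and at $t_o-1$ otherwise. Adding the bounds and using the definition of $W$ gives $\sum z\le w+\Gamma$.

Now carry out these decisions in chronological order, stopping when $w$ is exhausted. The resulting policy is feasible and nonanticipative. It withholds at most $\Gamma$ units, and each costs at most one. By (8), it satisfies

$$V^\pi\ge(1-\beta\Lambda)K(z)\ge K(z)-\beta\Lambda^2\ge K(z)-\varepsilon.$$

A sole first-date offer of size one is not truncated, because $w\ge1$. ∎

#### 4.2.4. Completing the Proof

Let $\gamma=(\overline\theta_1-\underline\theta_1)/2=\delta g^{n+1}/2$ and $\varepsilon=\gamma/10$. Both have polynomially many bits, and the whole construction takes polynomial time.

Let $K_0$ be the optimal reserve cost without the decision offer. By Lemma 1, selling $z\in[0,1]$ to that offer and continuing optimally costs

$$K_0+\theta+z(\lambda_1-\theta).\tag{9}$$

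By Lemma 3, the slope is at least $\gamma$ if $\Psi$ is true and at most $-\gamma$ otherwise.

By Lemma 4, an answer to SHIP yields a reserve policy of cost at most $K^*+3\varepsilon$. The shipment to the decision store is therefore at most $0.3$ if $\Psi$ is true, and at least $0.7$ otherwise. One call to SHIP decides $\Psi$.

Also by (9), $K^*-K_0$ equals $\theta$ if $\Psi$ is true and is at most $\theta-\gamma$ otherwise. Two calls to VALUE determine this difference within $4\varepsilon<\gamma/2$. Both tasks are thus PSPACE-hard.

For membership, let $\bar c$ bound the absolute values of all unit costs. View an optimal policy as a function of the demand history, and round its shipments down to multiples of $2^{-s}$. This preserves feasibility and changes the cost by at most $3NT^2\bar c\,2^{-s}$. A polynomially large $s$ makes this less than $\varepsilon$. Indivisible goods need no rounding.

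The resulting decision tree has depth $O(T)$. Its states and actions have polynomial descriptions, and its values have a common denominator with polynomially many bits. Depth-first evaluation solves both tasks in polynomial space. ∎

## 5. Extensions of the Proposed Reduction

We now treat continuous demand, a short horizon, small numerical data, and approximation.

### 5.1. Hardness Under Continuous Demand

Bekci et al. (2023) make two assumptions. Demand densities are bounded above and away from zero on a common interval of positive numbers. The optimal multiplier $\lambda^*$ of the relaxed warehouse constraint satisfies $\lambda^*\le\min_i(b_i-c_i)$.

**Corollary 1.** *With lost sales and divisible goods, VALUE and SHIP remain PSPACE-hard for stationary instances that satisfy both assumptions and have piecewise-constant densities specified in binary. The density bounds depend on the instance.*

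*Proof.* Let $\bar D=\Lambda+2$. With probability $1-\zeta$, replace a demand $D$ in Table 1 by a uniform variable on $[D,D+\zeta]$. Otherwise, replace it by a uniform variable on $[1,\bar D]$. The new demand $D'$ has a density of the required form, and $\mathbb E|D-D'|\le\zeta(1+\bar D)$.

A policy for either instance can be run in the other by sampling the coupled demands. Feasibility is preserved because it depends only on shipments. For fixed shipments, changing one demand by $e$ changes total cost by at most $T\bar c|e|$.

Optimal costs, with or without a prescribed first shipment, therefore differ by at most $NT^2\bar c\,\zeta(1+\bar D)$. Choose $\zeta$ to make this at most $\varepsilon/4$, and call the oracle with tolerance $\varepsilon/2$.

Finally, expected total demand is at most $2T+\Lambda+1<W$. The relaxed constraint is slack, so $\lambda^*=0$. ∎

### 5.2. Dependence on the Number of Stores

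For indivisible goods, dynamic programming takes time $\text{size}^{O(N)}$, where size is the input length. The exponential time hypothesis (ETH) says that, for some $c'>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{c'n})$.

**Theorem 2.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $N$, VALUE on stationary instances with $N$ stores and $T=3$ cannot be solved in time $O(\mathrm{size}^{cN})$. This holds in every version of Theorem 1.*

*Proof.* By the sparsification lemma (Impagliazzo et al. 2001) and the standard reduction from 3-SAT, ETH excludes time $2^{c_0n}\mathrm{poly}$ for Subset Sum with $n$ items, for some $c_0>0$.

Take nonnegative integer items and a target $B\ge1$. Let the integer $C$ exceed both $B$ and the sum of the items. Pad with zeros and split the items into $J$ equal groups. With $R=2^{n/J}$, list the subset sums of group $j$ as $e_j(0),\dots,e_j(R-1)$, where $e_j(0)=0$.

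The function $f_j(x)=Cx^2+e_j(x)$ is increasing and convex on these indices. The instance has a solution exactly when

$$\sum_jf_j(x_j)=Cs+B\tag{10}$$

for some indices $x_j$ and some integer $0\le s\le J(R-1)^2$.

Set $U=2JCR^2$ and $H=JR$. Apply Section 4.1.2 with $T=3$, $\bar X=k=H$, and $\delta=1/[4UH(2J+1)]$. Use the following memory stores.

- Group store $j$ has increment zero with probability $1-\delta$, and otherwise uniform on $[R-1]$. Its scores are $a_j(i)=[f_j(i)-f_j(i-1)]/U$ for $i<R$, and one thereafter.
- A test store has increment uniform on $\{0,\dots,H-1\}$ and all scores equal to one.

Place a gate at date 3 and a unit offer of price $\theta$ at date 2. Let $w=k_2$. By Lemmas 1 and 2,

$$K^*=K_0+\mathbb E\min(\theta,\lambda_2),\qquad \lambda_2=1-\delta+\frac{\delta\Phi}{UH},\qquad \Phi:=UH\,\mathbb E_2[\sigma_3],$$

where $K_0$ does not depend on $\theta$.

Write $x_j=(D_{j,1}-d)^+$. Except with probability at most $(2J+1)\delta$, period 2 is regular and all its group increments vanish.

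Suppose the first test demand equals $d$. On that event, as the second test increment varies, (4) runs through every available group score once and is otherwise zero. Hence $|\Phi-\sum_jf_j(x_j)|\le1/4$.

Otherwise, the first test demand exceeds $d$. A second test increment of $H-1$ then gives $\sigma_3=1$, so $\Phi\ge U-1/4$.

For each $\tau=Cs+B\le U/2$, use the identity

$$2\min(\tau,\Phi)-\min(\tau-\tfrac12,\Phi)-\min(\tau+\tfrac12,\Phi)=(\tfrac12-|\Phi-\tau|)^+.$$

Its expectation is zero if (10) has no solution for this $s$. Otherwise, it is at least $\frac14(\delta/(2H))^{J+1}$. By Lemma 4, three calls to VALUE distinguish these cases. They use $\theta=1-\delta+\delta\tau'/(UH)$ for $\tau'\in\{\tau-\frac12,\tau,\tau+\frac12\}$.

There are at most $3JR^2$ calls, each with $N=J+5$ stores. For fixed $J$, each has size and construction time at most $R^{O(1)}$ times a polynomial in the original input, with an absolute exponent on $R$. The supposed algorithm would solve Subset Sum in time $2^{O(c+1/J)n}\mathrm{poly}$. For small $c$ and large $J$, this contradicts ETH. ∎

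### 5.3. Seasonal Demand with Small Numbers

**Theorem 3.** *For seasonal instances with lost sales, computing the exact optimal cost or an exactly optimal first shipment is PSPACE-hard even when all data are unary, including the numerators and denominators of probabilities. Goods may be divisible or indivisible.*

*Proof.* We simplify the selling problem and then realize it exactly.

*The selling problem.* Modify Section 4.1.3 so that the literal stores of $\xi_t$ receive increments only in period $t$, and the test store only in period $n+1$. All periods are regular. Use the scores in (4) as the terminal list, with final window $[0,1]$.

Take $A_{n+1}=1/2$. For $t\le n$, take $A_t=1/2$ for $\exists$ and $A_t=3/4$ for $\forall$. Let $g$ be the largest power of two not exceeding $1/[6m(m+1)]$.

The proof of Lemma 3 applies with $p=1$ in the case $t=n+1$. In the other cases, $G_t=1/4$ and each exact outcome has probability $1/4$. The decision offer therefore again determines $\Psi$. All offer prices are multiples of $2^{-B}$ in $[0,1]$, for some $B=O(n\log m)$. Extend the horizon to $T'=T+2B+2$.

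*Offer stores.* For an offer $(t,r,\theta)$, create a store with $b=h=4$. Demand is zero before $t$. In period $t$, it is $r$ with probability $3/4$ and zero otherwise. Each later period is either *idle*, with zero demand, or a *coin period*, with demand $0$ or $r$ equally likely.

Write $2-\theta=\sum_{j=0}^Be_j2^{-j}$, with $e_0\in\{1,2\}$ and all other digits in $\{0,1\}$. Put $e_0$ idle periods immediately after $t$, and $e_j$ after the $j$th coin period. Make all remaining periods coin periods.

Suppose the only shipment is $z\le r$ in period $t$. That period has expected cost $3r-2z$. Each coin period costs $2r$, and an idle period after $j$ coin periods costs $2^{-j}z$. The total is a constant minus $\theta z$.

No other shipment helps. Expected one-period cost is nondecreasing in stock in every other period, and also above $r$ in period $t$. The store thus realizes the offer.

*Memory stores.* Give these stores $h=1$ and $b=m(2T'+1)$. In its active period, store $\ell$ has demand $X_\ell$. Its maximum value $Y_\ell$ has probability at least $1/m$. In period $T$, its demand lies in $\{0,\dots,Y_\ell\}$ and satisfies

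$$\mathbb P(D_{\ell,T}\ge Y_\ell+1-s)=\frac{a_\ell(s)+T_+}{b+T_+},\qquad s\in[Y_\ell],$$

where $T_+=T'-T+1$. Demand is zero in all other periods.

A unit sent at date $T$ that sells with probability $P$ saves $bP-T_+(1-P)$. If the store received $Y_\ell$ in its active period, it therefore offers exactly the prices $a_\ell(1),\dots,a_\ell(X_\ell)$. Further units have negative value. Set $W=w+\sum_\ell Y_\ell$.

It remains to justify sending $Y_\ell$. Given any policy, let $f_\ell\ge0$ be the amount by which its stock falls below $Y_\ell$ in the active period. Replace its shipments to $\ell$ by two shipments: $Y_\ell$ in that period, and $(\sum_{t\le T}q_{\ell,t}-Y_\ell)^+$ at date $T$.

This saves at least $bf_\ell/m$ in expected shortage cost in the active period. Stock rises by at most $f_\ell$ in any period and falls by at most $f_\ell$ at date $T$. Holding cost and expected date-$T$ shortage cost each rise by at most $T'f_\ell$.

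Warehouse use rises by at most $f_\ell$. Chronological truncation of the offer and date-$T$ shipments restores feasibility, at cost at most one per unit. Since $b/m=2T'+1$, the change does not increase expected cost.

Thus $V^*$ equals an efficiently computable constant minus the optimal selling revenue, and an optimal first shipment gives an optimal decision in (9). All data are polynomially bounded. The argument of Section 4.2.4 completes the proof. ∎

**Corollary 2.** *Exact multistage stochastic linear programming, with the number of stages part of the input, is PSPACE-hard with unary data. This holds with deterministic costs and $\{0,\pm1\}$ constraint matrices, and with right-hand sides that are independent across stages and unaffected by decisions.*

*Proof.* Make lost sales a decision variable, subject to

$$I_{i,t+1}=I_{i,t}+q_{i,t}-D_{i,t}+L_{i,t}\ge0,\qquad 0\le L_{i,t}\le D_{i,t}.$$

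For fixed shipments, serving all possible demand minimizes cumulative lost sales and inventory at every date. Because costs are constant over time, this linear program, together with the warehouse constraint, is equivalent to the problem in Theorem 3. ∎

### 5.4. Approximation with Indivisible Goods

**Theorem 4.** *Consider seasonal instances with lost sales, indivisible goods, Bernoulli demands, unary data, and identical costs at all stores. Computing $V^*$ within relative error $\varepsilon$ is PSPACE-hard when $1/\varepsilon$ is given in unary. Hence there is no fully polynomial-time approximation scheme for this value unless P = PSPACE.*

*Proof.* In MAX-SSAT, variables $\xi_1,\dots,\xi_n$ are set in order, some by a player and the other $n'$ by fair coins. The player maximizes the expected number OPT of satisfied clauses among $m$ nonempty clauses.

Condon et al. (1997) prove that approximating OPT within some constant factor is PSPACE-hard. Since $\mathrm{OPT}\ge m/2$ and clauses can be repeated, computing it within additive error one is also PSPACE-hard.

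*Tests.* Introduce a coin $\omega_j$ for each chance variable, and call the literals and coins *atoms*. A *test* is a set of atoms and passes if one of them is true. List tests $S_1,\dots,S_J$ consisting of:

- the empty test, placed first;
- the $m$ clauses;
- $m(3n+1)$ copies of $\{\xi_j,\bar\xi_j\}$ for each variable;
- $2m$ copies of $\{\omega_j,\bar\xi_j\}$ and $m$ copies of $\{\xi_j\}$ for each chance variable.

When $\xi_j$ and $\bar\xi_j$ have opposite values, the last group contributes $m(1+\omega_j+\mathbf 1\{\xi_j=\omega_j\})$ passed tests.

*The instance.* Define

$$\nu_\ell(s)=J-s+\mathbf 1\{\ell\in S_s\}\quad(s\in[J]),\qquad \nu_\ell(J+1)=0,$$

$$C=2n+(2n+n')(J-1),\qquad \alpha=\frac1{4J^3},\qquad \eta=\frac{\alpha}{8C^2}.$$

Each $\nu_\ell$ is nonincreasing and starts at $J-1$. Create a store for each atom and one clock store. All have $b=1/\eta$ and, for now, zero holding cost. Let $T=2n+J+1$ and $W=n+n'+J+1$. Demand is zero except as shown in Table 2.

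**Table 2.** Demand Probabilities

| Store | Period | Probability of one unit of demand |
|---|---|---|
| Coin $\omega_j$ | $2j-1$ | $1/2$ |
| Each literal of $\xi_j$ | $2j$ | $\eta$ |
| Atom $\ell$ | $2n+s+1$, $s\in[J]$ | $\eta[\nu_\ell(s)-\nu_\ell(s+1)]$ |
| Clock | $2n+s$, $s\in[J]$ | $1-\alpha$ |
| Clock | $T$ | $1$ |

Expected cost can be computed by charging each empty store $b$ times its demand probability. Call the charges in the second and third rows *small*. They total $C$. The other charges are *large*, and each is at least $1/(2\eta)$.

Consider the ideal system in which the demands behind small charges never occur, although empty stores are still charged. We may assume that a unit is shipped only when it prevents a current charge, because any other unit can be delayed.

*Large charges are avoided.* Define slack as $n$, plus the number of zero clock demands observed after period $2n$, minus the number of units shipped to prevent small charges.

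While slack is nonnegative, all future large charges can be avoided, so the remaining cost is at most $C$. Accepting a large charge costs more than $C$. Making slack negative forces a large charge if all remaining scheduled clock demands equal one. That event has probability at least $1/2$, so the expected cost is at least $1/(4\eta)>C$.

An optimal ideal policy therefore keeps slack nonnegative and pays only small charges.

*Savings.* Call an atom true if its store is empty after period $2n$. Unsold units at coin stores save $n'(J-1)/2$ in expectation, regardless of the policy. We count the other savings conditional on the first $2n$ periods.

At most $n$ literal stores are stocked in those periods, and each saves $J$. Any later unit saves at most $J-1$. If fewer than $n$ are stocked, expected savings are at most $nJ-1+\alpha J^2\le nJ$.

If exactly $n$ are stocked, further units become available only through zero clock demands. A single zero, in period $2n+s$, is worth

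$$\max_{\ell\text{ true}}\nu_\ell(s)=J-s+\mathbf 1\{S_s\text{ passes}\},$$

and immediate shipment attains this amount. The probability of exactly this one zero lies in $[\alpha-\alpha^2J,\alpha]$. Outcomes with two or more zeros contribute at most $\alpha^2J^3$. Optimal conditional savings are therefore within $\alpha^2J^3=\alpha/4$ of

$$nJ+\alpha\Big[\frac{J(J-1)}2+\#\{\text{passed tests}\}\Big].\tag{11}$$

Call play *honest* if it stocks exactly one literal of each variable and makes every chance variable equal its coin. Any strategy can be changed, from its first dishonest move onward, to continue honestly. On each sequence of coins, the original play falls into one of three cases if it was dishonest.

- It stocked fewer than $n$ literals. Its savings were then no larger than any value of (11).
- It stocked $n$ literals, including both literals of some variable. It lost $m(3n+1)$ tests, at least the number of all clause and coin tests.
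- It stocked one literal per variable but failed to copy a coin. It lost at least $m$ tests and gained at most $m$ clauses.

Thus, up to the error $\alpha/4$, it suffices to maximize the expectation of (11) over honest strategies. These are exactly the MAX-SSAT strategies, and the best passes $nm(3n+1)+5mn'/2+\mathrm{OPT}$ tests in expectation. The ideal optimum is within $\alpha/4$ of $V_0-\alpha\,\mathrm{OPT}$, for an explicitly known $V_0$.

*The actual system.* The omitted demands occur with probability at most $\eta C$. Conditioning on their absence shows that the actual optimum is at least the ideal optimum minus $\eta C^2$. Running the ideal shipments shows that it is at most the ideal optimum plus $\eta C^2$. Here $\eta C^2=\alpha/8$.

A common holding cost $h=\alpha/(8TW)$ adds at most $\alpha/8$. Consequently,

$$|V^*-(V_0-\alpha\,\mathrm{OPT})|\le\alpha/2,\qquad V^*\le C+1.$$

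Relative error $\varepsilon=\alpha/[2(C+1)]$ determines OPT within one. All numerators and denominators are polynomially bounded. ∎

## 6. Conclusion

High-precision optimization of the OWMS system is PSPACE-complete even with known i.i.d. demand, constant linear costs, and polynomially bounded quantities. Unless P = PSPACE, no structural description can make the optimal policy efficiently computable on all instances. This gives a formal reason to use relaxations when designing and evaluating control and learning algorithms for this system.

Two questions remain unresolved here. Our stationary instances use costs and probabilities of very different magnitudes, and we do not know whether hardness persists when these too are unary. Our inapproximability result uses both seasonality and indivisibility. It leaves open a fully polynomial-time approximation scheme for stationary demand or for divisible goods.
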